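# ON THE CONVERGENCE THRESHOLD OF GRADIENT BASED PDMM AND THE VECTOR CHROMATIC NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The gradient based primal-dual method of multipliers (GPDMM) replaces each local cost by a quadratic model whose curvature is $c$ times the Lipschitz constant of the gradient. For $c\ge1$, it is known to have an $\mathcal O(1/K)$ rate for all edge penalties. We ask how small $c$ can be if the penalties are chosen to help. For consensus over a connected graph $G$ and $c\le 1/2$, we show that some choice of penalties gives convergence for all convex quadratic costs if and only if $c>1/\chi_v(G)$, where $\chi_v$ is the vector chromatic number. The same equivalence holds for all smooth convex costs if $G$ has a perfect 2-matching or $\chi_v(G)\le 2+2\sqrt2$. This covers all regular and all planar graphs. For the remaining graphs, $c>(\sqrt2-1)/2$ is sufficient. The iterates themselves converge, and their averages keep the $\mathcal O(1/K)$ rate.

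***Index Terms***— Distributed optimization, PDMM, convergence threshold, vector chromatic number

## 1. INTRODUCTION

In distributed optimization, the nodes of a network minimize a sum of private costs by exchanging messages with their neighbours. The alternating direction method of multipliers (ADMM) [1] solves a local subproblem at every iteration. EXTRA [2] and linearized ADMM [3] use only a gradient, and therefore need a step size condition.

The primal-dual method of multipliers (PDMM) [4] is a node-based method for problems with linear constraints on the edges, and is an instance of Peaceman–Rachford splitting [5]. Its gradient based version, GPDMM, was introduced in [6]. It has a curvature parameter $L_i$ at each node and a penalty matrix $P_{ij}$ on each edge. Let $\ell_i$ be the Lipschitz constant of the $i$th gradient. Zhang, O'Connor and Li [7] proved an $\mathcal O(1/K)$ rate for the averaged iterates when $L_i\ge\ell_i$, with no condition on the penalties. The later analysis for server-client networks [8] makes the same requirement on the curvature. For related splitting methods, the usual requirement is a curvature of more than half the Lipschitz constant (see [9, 10]).

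The experiment in [7] uses $L_i=2$, which accounts for the ridge term of its costs but not for the logistic term. Since the penalties also add curvature to the local subproblems, one may ask how much of $L_i$ they can replace. For linearized ADMM, the condition in [3] involves the sum of the curvature parameter and a multiple of the least eigenvalue of the signless Laplacian. A large penalty then compensates for any lack of curvature on a non-bipartite graph.

In this paper, we show that GPDMM behaves differently. Let $L_i=c\ell_i$. Any penalties work when $c>1/2$ (Proposition 1). For $c\le1/2$ and convex quadratic costs, one matrix inequality decides convergence (Theorem 1). For consensus, that inequality can be met exactly when $c>1/\chi_v(G)$. It does not guarantee convergence for other smooth convex costs (Section 5). Our main result is that the threshold for those costs is nevertheless the same, provided that $G$ has a perfect 2-matching or $\chi_v(G)\le2+2\sqrt2$ (Theorem 2). For example, it is $1/2$ on a chain, $1/\sqrt5$ on the pentagon and $1/m$ on the complete graph with $m$ nodes.

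The analysis builds on three earlier ideas. First, the positive semidefiniteness of convex combinations of the degree and adjacency matrices was related to colourings in [12, 14]. The weighted form that we need is essentially due to Galtman [13] (see [15, Theorem 2.2]). Second, we compare each iterate with a delayed one. This is a Zames–Falb multiplier [16], a tool used for optimization methods in [17], whose phase is known to be restricted at rational multiples of $\pi$ [18]. Third, to avoid those restrictions, we prove that generic edge weights give rationally independent frequencies. Field automorphisms and transcendental weights are used for similar purposes in [20, 21].

## 2. PROBLEM DEFINITION

Let $G=(\mathcal V,\mathcal E)$ be a connected simple graph with $m\ge2$ nodes, and let $\mathcal N_i$ be the set of neighbours of node $i$. We consider

$$\min_x\ f(x)=\sum_{i\in\mathcal V}f_i(x_i)\quad\text{s.t.}\quad B_{i|j}x_i=B_{j|i}x_j\quad\forall(i,j)\in\mathcal E,\tag{1}$$

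where $x\in\mathbb R^{n_x}$ stacks the vectors $x_i$. In the *consensus* problem, every $x_i$ lies in $\mathbb R^n$ and $B_{i|j}=I$.

Fix numbers $\ell_i>0$ and put $\Lambda=\operatorname{diag}(\ell_iI)$. We call $f$ *admissible* if each $f_i$ is convex with an $\ell_i$-Lipschitz gradient and (1) has a solution. The method *converges on* $f$ if $x^k$ tends to a solution from every initialization. The goal is to find the values of $c$ for which one set of penalties gives convergence on every admissible $f$.

The *vector chromatic number* $\chi_v(G)$ [11] is the least $\chi>1$ for which there are unit vectors $\omega_i$ with

$$\omega_i^T\omega_j\le-1/(\chi-1)\qquad\forall(i,j)\in\mathcal E.\tag{2}$$

It lies between the clique number and the chromatic number, and equals 2 exactly when $G$ is bipartite.

A *perfect 2-matching* is a family of vertex-disjoint edges and cycles that covers $\mathcal V$. Hamiltonian graphs have one. So do regular graphs, by König's theorem applied to the bipartite double cover.

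## 3. GRADIENT BASED PRIMAL-DUAL METHOD OF MULTIPLIERS (GPDMM)

Given $L_i=c\ell_i$ with $c>0$, and penalties $\mathcal P=\{P_{ij}=P_{ji}\succ0\}$, synchronous GPDMM [6, 7] is

$$
\begin{aligned}
x_i^{k+1}&=\arg\min_{x_i}\Big[x_i^T\nabla f_i(x_i^k)+\tfrac{L_i}2\|x_i-x_i^k\|^2+\sum_{j\in\mathcal N_i}\Big(\lambda_{j|i}^{k,T}B_{i|j}x_i+\tfrac12\|B_{i|j}x_i-B_{j|i}x_j^k\|^2_{P_{ij}}\Big)\Big],\\
\lambda_{i|j}^{k+1}&=P_{ij}(B_{j|i}x_j^k-B_{i|j}x_i^{k+1})-\lambda_{j|i}^k.
\end{aligned}\tag{3}
$$

We first rewrite (3) in node variables. Define symmetric matrices $Q,\Delta\succeq0$ by

$$x^TQx=\sum_{(i,j)\in\mathcal E}\|B_{i|j}x_i+B_{j|i}x_j\|^2_{P_{ij}},\qquad x^T\Delta x=\sum_{(i,j)\in\mathcal E}\|B_{i|j}x_i-B_{j|i}x_j\|^2_{P_{ij}},$$

and let $D=(Q+\Delta)/2$ and $W=(Q-\Delta)/2$. Fix a solution $x^\star$. Then $\Delta x^\star=0$ and $\nabla f(x^\star)\in\operatorname{ran}\Delta$. Put

$$h(e)=f(x^\star+e)-f(x^\star)-e^T\nabla f(x^\star),\qquad e^k=x^k-x^\star,\qquad u^k=\nabla h(e^k),$$

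$$p_i^k=\tfrac12\sum_{j\in\mathcal N_i}B_{i|j}^T(\lambda^k_{i|j}+\lambda^k_{j|i}),\qquad q_i^k=\tfrac12\sum_{j\in\mathcal N_i}B_{i|j}^T(\lambda^k_{i|j}-\lambda^k_{j|i})-\nabla f_i(x_i^\star).$$

The optimality condition for $x^{k+1}$, and the sum and difference of the two multiplier updates on each edge, give

$$u^k+c\Lambda(e^{k+1}-e^k)=p^{k+1}+q^{k+1},\tag{4a}$$

$$p^{k+1}+p^k=-\tfrac12Q(e^{k+1}-e^k),\tag{4b}$$

$$q^{k+1}-q^k=-\tfrac12\Delta(e^{k+1}+e^k).\tag{4c}$$

These equations determine the next state because $c\Lambda+D\succ0$. As the initialization varies, $(e^0,p^0,q^0)$ ranges over all of $\mathcal X=\mathbb R^{n_x}\times\operatorname{ran}Q\times\operatorname{ran}\Delta$. With $J^k=(c\Lambda+\frac14Q)e^k-\frac12p^k$, they imply

$$v^T(J^{k+1}-J^k)=-v^Tu^k\qquad\forall v\in\ker\Delta.\tag{5}$$

For complex $z\ne0,\pm1$, the system (4) has a solution proportional to $z^k$, with $e^k=z^kv$ and $u^k=z^k\hat u$, exactly when $\hat u=-\Gamma(z)v$. Here

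$$\Gamma(z)=c(z-1)\Lambda+zY(z),\qquad Y(z)=\frac12\Big(\frac{z-1}{z+1}Q+\frac{z+1}{z-1}\Delta\Big).\tag{6}$$

On the unit circle,

$$Y(e^{\mathrm i\theta})=\mathrm i\,(W-D\cos\theta)/\sin\theta.\tag{7}$$

The function $h$ is the gap that is bounded in [7, Theorem 1]. Suppose that the state is bounded and $\sum_kh(e^k)<\infty$. Convexity and the sum of (4c) over $k$ then show that $\bar x^K=\frac1K\sum_{k=1}^Kx^k$ satisfies

$$h(\bar x^K-x^\star)=\mathcal O(1/K),\qquad\|\Delta\bar x^K\|=\mathcal O(1/K).\tag{8}$$

## 4. CONVERGENCE ANALYSIS

We first derive an inequality that links two iterates, and use it to treat $c>1/2$. We then consider quadratic costs and general costs for $c\le1/2$.

### 4.1. An inequality between delayed iterates

Let $y^k=e^k-\Lambda^{-1}u^k$ and $\Phi^k=h(e^k)-\frac12\|u^k\|^2_{\Lambda^{-1}}$. All sequences are taken to be zero for $k<0$.

**Lemma 1.** *For admissible $f$ and all integers $N\ge1$ and $K\ge0$,*

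$$u^{k,T}y^k\ge\Phi^k\ge0,\qquad\sum_{k=0}^Ku^{k,T}(y^k-y^{k-N})\ge0.\tag{9}$$

*Proof.* Applying [22, Theorem 2.1.5] at each node gives

$$h(e^j)\ge h(e^k)+u^{k,T}(e^j-e^k)+\tfrac12\|u^j-u^k\|^2_{\Lambda^{-1}}.$$

This rearranges to $u^{k,T}(y^k-y^j)\ge\Phi^k-\Phi^j$, and it also holds for negative indices. Taking one index negative gives the first claim. Taking $j=k-N$ and summing gives the second. □

**Proposition 1.** *Let $c>1/2$. For every $\mathcal P$ and every admissible $f$, GPDMM converges on $f$, the variables $p^k,q^k$ tend to zero, and (8) holds.*

*Proof.* Let $\dagger$ denote the pseudoinverse. The form

$$E^k=\|p^k-\tfrac12Qe^k\|^2_{Q^\dagger}+\|q^k-\tfrac12\Delta e^k\|^2_{\Delta^\dagger}+c\|e^k\|_\Lambda^2$$

is positive definite on $\mathcal X$. By (4b) and (4c), its first two terms equal $\|p^{k+1}+\frac12Qe^{k+1}\|^2_{Q^\dagger}$ and $\|q^{k+1}+\frac12\Delta e^{k+1}\|^2_{\Delta^\dagger}$. With $\dot e^k=e^{k+1}-e^k$, (4a) and (9) give

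$$E^k-E^{k+1}=2u^{k,T}e^{k+1}+c\|\dot e^k\|_\Lambda^2\ge2\Phi^k+2\|u^k\|^2_{\Lambda^{-1}}+2u^{k,T}\dot e^k+c\|\dot e^k\|^2_\Lambda.$$

The last three terms form a positive definite form because $c>1/2$. Hence the state is bounded, and $\Phi^k$, $\|u^k\|^2$ and $\|\dot e^k\|^2$ are summable. This proves (8).

By (4a) and (4b), $p^k+q^k\to0$ and $p^{k+1}+p^k\to0$, so $q^{k+1}+q^k\to0$. Thus $q^{k+2}-q^k\to0$, and two steps of (4c) give $\Delta e^k\to0$. It follows that $q^k\to0$ and $p^k\to0$.

A cluster point $v$ of $e^k$ has $\Delta v=0$ and $\nabla h(v)=0$, so $x^\star+v$ is a solution. With this solution as the reference point, $E^k$ is nonincreasing and tends to zero along a subsequence. Therefore $x^k\to x^\star+v$. □

### 4.2. Quadratic costs

**Theorem 1.** *Let $0<c\le1/2$ and $b=1-2c$. GPDMM converges on every admissible quadratic $f$ if and only if*

$$\Psi:=Q-b(\Delta+2\Lambda)\succ0.\tag{10}$$

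*If (10) fails, GPDMM does not converge on $f_i=\frac{\ell_i}2\|x_i\|^2$. If in addition $\Psi$ is nonsingular, some trajectory for these costs grows exponentially.*

*Proof. Sufficiency.* Here $u^k=He^k$ with $0\preceq H\preceq\Lambda$, so (4) is a linear map on $\mathcal X$. Let $(v,p,q)$ be an eigenvector whose eigenvalue satisfies $|z|\ge1$.

If $z\ne\pm1$, then $v\ne0$ and $(H+\Gamma(z))v=0$. Normalize $v^*\Lambda v=1$, and put $\kappa=v^*Hv\in[0,1]$, $\sigma=v^*Qv$ and $\delta=v^*\Delta v$. The number $\zeta=(z-1)/(z+1)$ is nonzero, has $\operatorname{Re}\zeta\ge0$, and solves

$$\sigma\zeta^3+a_2\zeta^2+(2\kappa+\delta)\zeta+\delta=0,\qquad a_2=\sigma+4c-2\kappa.$$

By (10), $\sigma>0$ and $a_2>b\delta$. If $\delta>0$, then

$$a_2(2\kappa+\delta)-\sigma\delta=2\kappa(a_2-b\delta)+4c\delta(1-\kappa)>0,$$

so the Routh–Hurwitz criterion gives $\operatorname{Re}\zeta<0$. If $\delta=0$, the nonzero roots of $\sigma\zeta^2+a_2\zeta+2\kappa$ also have negative real parts. Both cases are contradictions.

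If $z=-1$, then (4b) gives $Qv=0$. Hence $v=0$, and then $q=p=0$, which is impossible.

If $z=1$, then $p=0$, $\Delta v=0$ and $Hv=q\in\operatorname{ran}\Delta$. Thus $v^*Hv=0$ and $Hv=q=0$. A Jordan chain would give a trajectory with constant increment $(v,0,0)$. This contradicts (5), because $v^*(c\Lambda+\frac14Q)v>0$ while $v^*He^k=0$. Therefore $e^k$ tends to a point of $\ker\Delta\cap\ker H$, and $x^k$ tends to a solution.

*Necessity.* Take $H=\Lambda$, so that the only solution is $0$. Write $\hat X=\Lambda^{-1/2}X\Lambda^{-1/2}$ for any matrix $X$. By (6), $z\neq0,\pm1$ is an eigenvalue whenever

$$F(z)=\big(c+(1-c)/z\big)I+\hat Y(z)$$

is singular.

Suppose first that $Qv=0$ for some real $v\ne0$. If $b=0$, then $e^k=(-1)^kv$ with $p^k=q^k=0$ is a trajectory. If $b>0$, consider real $z<-1$. The symmetric matrix $F(z)$ is positive definite as $z\to-\infty$. Its quadratic form at $\Lambda^{1/2}v$ tends to $-b\|v\|^2_\Lambda<0$ as $z\to-1$. So there is an eigenvalue $z<-1$.

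Now suppose that $Q\succ0$, which forces $b>0$. Define $\theta_0\in(\pi/2,\pi)$ by $\cos\theta_0=-c/(1-c)$. The matrix polynomial $T(z)=z(z^2-1)F(z)$ is cubic, with leading coefficient $cI+\hat D$. For $z=e^{\mathrm i\theta}$, (7) gives $\frac12z^{-2}T(z)=S(\theta)+\mathrm i\tau(\theta)I$, where

$$S(\theta)=(1-c)\sin^2\theta\,I+\hat D\cos\theta-\hat W,\qquad\tau(\theta)=\sin\theta\,\big(c+(1-c)\cos\theta\big).$$

In particular, $S(0)=\hat\Delta$, $S(\theta_0)=-\hat\Psi/(2-2c)$ and $S(\pi)=-\hat Q$. If $\Psi$ is singular, then $e^{\mathrm i\theta_0}$ is an eigenvalue and we are done. Otherwise $\Psi$ has $\nu\ge1$ negative eigenvalues, and $T$ is nonsingular on the unit circle except possibly at $1$.

Replace $\Delta$ by $\Delta+\varepsilon\Lambda$ for small $\varepsilon>0$. Let $\mu(\theta)$ be one of the ordered eigenvalues of $S(\theta)$. As $\theta$ runs from $0$ to $\pi$, the point $\mu+\mathrm i\tau$ starts on the positive real axis and moves through the upper half-plane. It crosses the real axis at $\theta_0$, and reaches the negative real axis through the lower half-plane. Its argument changes by $\pi$ if $\mu(\theta_0)<0$, and by $-\pi$ in the other $\nu$ cases.

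By conjugate symmetry and the argument principle, $\det T$ has $3n_x-2\nu$ zeros in the unit disc. It therefore has a zero with $|z|>1$. There $\hat Y(z)$ has a positive semidefinite Hermitian part, so $\operatorname{Re}(c+(1-c)/z)\le0$, and hence $\operatorname{Re}z<0$. Letting $\varepsilon\to0$ gives a zero of the original $\det T$ with $|z|\ge1$ and $\operatorname{Re}z\le0$. It cannot lie on the unit circle, so $|z|>1$. □

From now on we consider consensus. For edge weights $w=(w_{ij})$, let $W_w$ be the weighted adjacency matrix, and let $D_w=\operatorname{diag}(d_i)$ with $d_i=\sum_jw_{ij}$. The penalties $P_{ij}=\rho w_{ij}I$ give $D=\rho D_w$, $W=\rho W_w$ and

$$\Psi=2\rho\big(cD_w+(1-c)W_w\big)-2b\Lambda,\tag{11}$$

where factors $\otimes I_n$ are suppressed. Define the open cone

$$\mathcal W_c=\{w>0:\ cD_w+(1-c)W_w\succ0\}.$$

The next lemma is a version of Galtman's characterization [13, 15] for matrix penalties and strict inequalities.

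**Lemma 2.** *Let $0<c\le1/2$. If (10) holds for some $\mathcal P$, then $c>1/\chi_v(G)$. Conversely, if $c>1/\chi_v(G)$, then $\mathcal W_c$ is nonempty.*

*Proof.* Take vectors satisfying (2) with $\chi=\chi_v(G)$, and a nonzero $a\in\mathbb R^n$. For each coordinate $t$, evaluate $Q-b\Delta\succ0$ at $x_i=(\omega_i)_t\,a$. Summing over $t$ gives

$$0<4\sum_{(i,j)\in\mathcal E}\|a\|^2_{P_{ij}}\big(c+(1-c)\omega_i^T\omega_j\big)\le4\,\frac{c\chi-1}{\chi-1}\sum_{(i,j)\in\mathcal E}\|a\|^2_{P_{ij}}.$$

Hence $c\chi>1$.

Conversely, suppose that $\mathcal W_c$ is empty. Separate the matrices $cD_w+(1-c)W_w$, $w>0$, from the positive definite cone. This gives a nonzero Gram matrix of vectors $v_i$ with

$$c(\|v_i\|^2+\|v_j\|^2)+2(1-c)v_i^Tv_j\le0\qquad\forall(i,j)\in\mathcal E.$$

If one $v_i$ vanishes, so do its neighbours. By connectivity, none vanishes. The normalized vectors then satisfy (2) with $\chi=1/c$, so $c\le1/\chi_v(G)$. □

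### 4.3. Nonresonant edge weights

Let $G$ be non-bipartite and $w>0$. Apart from the simple eigenvalue $1$, every eigenvalue of $D_w^{-1}W_w$ has the form $\cos\theta$ with $\theta\in(0,\pi)$. We call these angles the *frequencies* of $w$. They are the frequencies at which $Y$ is singular.

**Lemma 3.** *Let $G$ be non-bipartite, and let the weights $w_{ij}>0$ be algebraically independent over $\mathbb Q$. Let $\theta_1,\dots,\theta_r$ be the frequencies other than $\pi/2$. Then $\theta_1,\dots,\theta_r,\pi$ are linearly independent over $\mathbb Q$. If $G$ has a perfect 2-matching, then $\pi/2$ is not a frequency.*

*Proof. Step 1.* Treating the weights as indeterminates, we show that

$$\det(aI-D_w^{-1}W_w)=(a-1)\,a^{\nu}\varphi(a)\tag{12}$$

for some $\nu\ge0$, where $\varphi$ is irreducible over $\mathbb Q(w)$ and $\varphi(0),\varphi(1)\ne0$.

The linear forms $d_1,\dots,d_m$ are linearly independent. Indeed, $\sum t_id_i=0$ means that $t_i+t_j=0$ on every edge, and $G$ is connected and has an odd cycle.

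Call a node *inner* if it is not a leaf. Row $i$ of $D_w^{-1}W_w$ has denominator $d_i$, and is constant if $i$ is a leaf. So the product of the inner $d_i$ clears the denominators of the characteristic polynomial. Factor that polynomial into monic irreducibles $\varphi_s$. By Gauss's lemma, there are disjoint sets $\mathcal V_s$ of inner nodes such that $\varphi_s\prod_{i\in\mathcal V_s}d_i$ has polynomial coefficients.

Let $\sigma_s$ be the sum of the squares of the roots of $\varphi_s$. Its denominator involves only the $d_i$ with $i\in\mathcal V_s$, and

$$\sum_s\sigma_s=\operatorname{tr}(D_w^{-1}W_w)^2=2\sum_{(i,j)\in\mathcal E}\frac{w_{ij}^2}{d_id_j}.\tag{13}$$

Extend $d_1,\dots,d_m$ to a system of linear coordinates, and read (13) as an identity of Laurent polynomials.

Let $i,j$ be adjacent inner nodes. Each has an edge that does not meet the other, so $w_{ij}$ is not a linear combination of $d_i$ and $d_j$. Hence $w_{ij}^2/(d_id_j)$ contains a monomial in which both $d_i$ and $d_j$ have negative exponents. No other edge contributes such a monomial. It must therefore occur in some $\sigma_s$, and $i,j$ both belong to that $\mathcal V_s$.

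The inner nodes induce a connected subgraph with at least one edge, so they all belong to one $\mathcal V_s$. Call the corresponding factor $\varphi$. Its coefficients are not all constant, so it has neither $0$ nor $1$ as a root.

The other factors have polynomial coefficients. These are bounded for $w>0$, since the roots lie in $[-1,1]$, and so they are constant. Taking $w$ to be the indicator of a spanning forest of nontrivial stars shows that the roots of these factors lie in $\{0,\pm1\}$. For $w>0$, the eigenvalue $1$ is simple and $-1$ does not occur. This proves (12).

A perfect 2-matching can be taken to consist of edges and odd cycles. Its indicator has $\det W_w\ne0$, so $\nu=0$ in that case.

*Step 2.* For algebraically independent weights, $\varphi$ remains irreducible and its roots are the numbers $\cos\theta_j$. A rational relation would give

$$\prod_jz_j^{k_j}=1,\qquad z_j=e^{\mathrm i\theta_j},\tag{14}$$

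with integers $k_j$, where we may assume $k_1\ne0$.

Let $w^0$ be the indicator of a spanning tree. At $w^0$, both $1$ and $-1$ are simple eigenvalues. So $-1$ is a simple root of $\varphi$, and its other roots lie in $(-1,1)$.

For small $t>0$, choose algebraically independent weights $w(t)$ with $t\le w_{ij}(t)-w^0_{ij}\le2t$. Write the roots of $\varphi$ at $w(t)$ as $\cos\vartheta_j(t)$, where $\vartheta_1(t)\ge\dots\ge\vartheta_r(t)$ and $\vartheta_1(t)\to\pi$. Weyl's inequality for $D_w^{-1/2}W_wD_w^{-1/2}$ gives

$$\vartheta_j(t)=\vartheta_j(0)+\mathcal O(t),\qquad j\ge2.$$

On the other hand, $D_{w(t)}+W_{w(t)}$ dominates $t$ times the signless Laplacian of $G$, which is positive definite. So $1+\cos\vartheta_1(t)$ is at least a constant times $t$, and

$$\pi-\vartheta_1(t)\ge C\sqrt t\quad\text{for some }C>0.\tag{15}$$

By irreducibility, the isomorphism $\mathbb Q(w)\to\mathbb Q(w(t))$ extends to the algebraic closures so that $\cos\theta_1\mapsto\cos\vartheta_1(t)$. The extension maps each $z_j$ to some $e^{\pm\mathrm i\vartheta_l(t)}$, with distinct $l$ for distinct $j$. Thus (14) becomes

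$$\sum_jk_j'\vartheta_j(t)\in2\pi\mathbb Z,$$

where $k'$ is a signed permutation of $k$ and $|k_1'|=|k_1|$. Along some sequence $t\to0$, both $k'$ and the value of this sum are constant. Subtracting the limit gives $|k_1|(\pi-\vartheta_1(t))=\mathcal O(t)$, which contradicts (15). □

We next choose the delay $N$ in Lemma 1. For $z=e^{\mathrm i\theta}$ and $\alpha=c(1-\cos\theta)$, the condition we need is

$$\operatorname{Re}\big[(1-z^{-N})(2\alpha+\bar z)\big]>|1-z^{-N}|.\tag{16}$$

**Lemma 4.** *Let $1/\chi_v(G)<c\le1/2$, and let $w\in\mathcal W_c$ have algebraically independent entries. Suppose that $G$ has a perfect 2-matching or that $c>(\sqrt2-1)/2$. Then some $N\ge1$ satisfies (16) at every frequency of $w$.*

*Proof.* The graph is non-bipartite because $\chi_v(G)>2$. Since $w\in\mathcal W_c$, every frequency has $\alpha+\cos\theta=c+(1-c)\cos\theta>0$. Therefore

$$\operatorname{Re}(2\alpha+z)>0,\qquad|2\alpha+z|^2=1+4\alpha(\alpha+\cos\theta)>1.$$

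So (16) holds if $1-z^{-N}$ is a positive multiple of $2\alpha+z$. As $\psi$ ranges over $(0,2\pi)$, the argument of $1-e^{-\mathrm i\psi}$ takes every value in $(-\pi/2,\pi/2)$. Hence (16) holds at $\theta_j$ whenever $N\theta_j$ lies, modulo $2\pi$, in a certain nonempty open arc.

By Lemma 3 and Kronecker's theorem, the points $N(\theta_1,\dots,\theta_r)$ with positive $N\equiv1\pmod4$ are dense modulo $2\pi$. One such $N$ therefore works for all $\theta_j$.

If $\pi/2$ is also a frequency, then $G$ has no perfect 2-matching, so $c>(\sqrt2-1)/2$. At that frequency $1-z^{-N}=1+\mathrm i$, and (16) reads $2c+1>\sqrt2$, which holds. □

### 4.4. General smooth convex costs

We now show that (16) implies convergence for large penalties.

**Lemma 5.** *Let $G$ be non-bipartite and $w>0$, and let $N$ satisfy (16) at every frequency of $w$. There are $\eta,\epsilon,\rho_0>0$ with the following property. For $P_{ij}=\rho w_{ij}I$ with $\rho\ge\rho_0$, and $M(z)=1+\eta-z^{-N}$, the Hermitian part of*

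$$M(z)\big(\Gamma(z)^{-1}+\Lambda^{-1}\big)$$

*is at least $\epsilon I$ for all $|z|=1$, $z\ne\pm1$.*

*Proof.* By conjugation, it suffices to take $z=e^{\mathrm i\theta}$ with $0<\theta<\pi$. By (6) and (7), $\hat\Gamma(z)$ is a normal matrix. Its eigenvalues are $z(\alpha+\mathrm i\beta)$, where

$$\beta=c\sin\theta+\rho\mu/\sin\theta$$

and $\mu$ is an eigenvalue of $\Lambda^{-1/2}(W_w-D_w\cos\theta)\Lambda^{-1/2}$. We thus need a uniform positive lower bound on

$$\Theta=\operatorname{Re}\Big[M(z)\Big(1+\frac{\bar z}{\alpha+\mathrm i\beta}\Big)\Big].$$

By continuity, we can fix $\eta>0$ and a compact neighbourhood $U\subset(0,\pi)$ of the frequencies on which (16) holds with $M(z)$ in place of $1-z^{-N}$. For every real $\beta$, the point $1/(\alpha+\mathrm i\beta)$ lies on the circle whose centre and radius are both $1/(2\alpha)$. Hence

$$\Theta\ge\frac{\operatorname{Re}[M(z)(2\alpha+\bar z)]-|M(z)|}{2\alpha}.$$

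On $U$, this is bounded below by a positive constant that does not depend on $\rho$.

Outside $U$, the distance from $\cos\theta$ to the spectrum of $D_w^{-1}W_w$ is at least a constant times $\theta^2$. So $|\mu|\ge C\theta^2$ and $|\beta|\ge(C\rho-c)\theta$, with $C>0$ independent of $\rho$. Also $\alpha\le c\theta^2$, and $\operatorname{Im}(M(z)\bar z)=\mathcal O(\theta)$ because $M$ has real coefficients. Therefore

$$\Theta\ge\operatorname{Re}M(z)-\frac{\alpha|M(z)|}{\beta^2}-\frac{|\operatorname{Im}(M(z)\bar z)|}{|\beta|}\ge\eta-\mathcal O(1/\rho),$$

uniformly in $\theta$. This is at least $\eta/2$ for large $\rho$. □

**Proposition 2.** *Under the assumptions of Lemma 5 and for $\rho\ge\rho_0$, GPDMM converges on every admissible $f$, and (8) holds.*

*Proof.* We regard (4) as a linear system with input $u$.

For $u=0$, the system is GPDMM with zero costs. Proposition 1 applies to it, with $c\ell_i$ serving as the Lipschitz bounds. So the powers of its transition matrix converge to a projection onto the states $(\mathbf 1s,0,0)$, where $\mathbf 1s$ denotes $m$ copies of $s\in\mathbb R^n$. On the kernel of this projection, the spectral radius is less than one.

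By (5), the projection of the $k$th state is given by $s^k=\gamma\mathbf 1^TJ^k$, where $\gamma^{-1}=\sum_i(c\ell_i+\rho d_i/2)$. For a general input, we therefore have

$$e^k=\mathbf 1s^k+r^k,\qquad s^{k+1}=s^k-\gamma\mathbf 1^Tu^k,\tag{17}$$

where $(r^k,p^k,q^k)$ is the state of an exponentially stable system driven by $u$. In particular, the transfer function $\Gamma(z)^{-1}$ from $-u$ to $e$ equals $\gamma\mathbf 1\mathbf 1^T/(z-1)$ plus a stable causal part.

Since $M(1)=\eta$, the function

$$R(z)=M(z)\big(\Gamma(z)^{-1}+\Lambda^{-1}\big)-\frac{\eta\gamma}2\,\frac{z+1}{z-1}\,\mathbf 1\mathbf 1^T$$

has no pole at $1$, and is stable and causal. The subtracted term is skew-Hermitian on the unit circle. By Lemma 5, the Hermitian part of $R$ is at least $\epsilon I$ there. Parseval's identity, applied to $u$ truncated after time $K$, gives

$$\sum_{k=0}^Ku^{k,T}(Ru)^k\ge\epsilon\sum_{k=0}^K\|u^k\|^2.\tag{18}$$

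Applying the filter $M$ to $y=e-\Lambda^{-1}u$ yields

$$(1+\eta)y^k-y^{k-N}=\tfrac\eta2\mathbf 1(s^k+s^{k+1})-(Ru)^k+g^k,$$

where $g^k$ depends only on the initial state and decays exponentially. Take the inner product with $u^k$ and sum over $k$. By (9), the left side is at least $\eta\sum\Phi^k$. By (17), the first term on the right telescopes. Using (18) and Young's inequality, we obtain

$$\eta\sum_{k=0}^K\Phi^k+\frac\epsilon2\sum_{k=0}^K\|u^k\|^2+\frac{\eta}{2\gamma}\|s^{K+1}\|^2\le\frac\eta{2\gamma}\|s^0\|^2+\frac1{2\epsilon}\sum_{k\ge0}\|g^k\|^2.$$

Thus $s^k$ is bounded, $u^k$ is square summable and $\sum_kh(e^k)<\infty$. By stability, $(r^k,p^k,q^k)$ is also square summable. This proves (8).

Let $\bar s$ be a cluster point of $s^k$. Then $\nabla h(\mathbf 1\bar s)=0$, so $x^\star+\mathbf 1\bar s$ is a solution. Monotonicity of $\nabla h$ gives $u^{k,T}(e^k-\mathbf 1\bar s)\ge0$, and (17) implies

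$$\|s^{k+1}-\bar s\|^2\le\|s^k-\bar s\|^2+2\gamma\|r^k\|\|u^k\|+\gamma^2\|\mathbf 1^Tu^k\|^2.$$

The last two terms are summable. Hence $s^k\to\bar s$ and $x^k\to x^\star+\mathbf 1\bar s$. □

We can now state the main result.

**Theorem 2.** *Consider consensus over a connected graph $G$, with $L_i=c\ell_i$ and $0<c\le1/2$.*

*(a) If $c\le1/\chi_v(G)$, then no set of penalty matrices makes GPDMM converge on $f_i=\frac{\ell_i}2\|x_i\|^2$.*

*(b) If $c>1/\chi_v(G)$, then $\mathcal W_c$ is nonempty. For every $w\in\mathcal W_c$ and all large $\rho$, GPDMM with $P_{ij}=\rho w_{ij}I$ converges on every admissible quadratic $f$.*

*(c) Let $c>1/\chi_v(G)$, and suppose that $G$ has a perfect 2-matching or that $c>(\sqrt2-1)/2$. For almost every $w\in\mathcal W_c$ there is $\rho_0$, independent of $f$ and $n$, such that GPDMM with $P_{ij}=\rho w_{ij}I$ and $\rho\ge\rho_0$ converges on every admissible $f$ and satisfies (8).*

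*Proof.* Parts (a) and (b) follow from Theorem 1, Lemma 2 and (11). Almost every $w$ has algebraically independent entries, so (c) follows from Lemma 4 and Proposition 2. □

Let $c^\star$ be the infimum of the $c$ for which some $\mathcal P$ gives convergence on every admissible $f$. Theorem 2 and Proposition 1 give, for all $\ell_i>0$,

$$\frac1{\chi_v(G)}\le c^\star\le\max\Big\{\frac1{\chi_v(G)},\ \frac{\sqrt2-1}2\Big\}.\tag{19}$$

Moreover, $c^\star=1/\chi_v(G)$ if $G$ has a perfect 2-matching or $\chi_v(G)\le2+2\sqrt2$. The second condition holds for every 4-colourable graph, and so for every planar graph. On every connected graph, $c^\star<1/2$ exactly when $G$ is non-bipartite.

**Remark 1.** *Algebraic independence is used only to find $N$. Condition (16) is a finite set of strict inequalities, so it persists when $w$ is perturbed. Rational weights can therefore be used.*

## 5. EXAMPLES

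The chain graph used in the experiment of [7] is bipartite, so $c^\star=1/2$. By Proposition 1, the setting $L_i=2$ used there is valid for all penalties as long as the Lipschitz constants are below 4.

For the complete graph on $m\ge4$ nodes, $c^\star=1/m$. Equal weights have a single frequency, with $\cos\theta=-1/(m-1)$. It is an irrational multiple of $\pi$ by Niven's theorem [23], so the argument of Lemma 4 applies. Hence, for each $c\in(1/m,1/2]$, every sufficiently large common penalty works.

Our last example shows that the criterion (10) does not suffice beyond quadratic costs. It is a periodic orbit of the kind constructed in [19]. Take the complete graph on six nodes, with $n=1$, $\ell_i=24$, $L_i=9$ and $P_{ij}=5$. On vectors with zero sum, $Q=20I$ and $\Delta=30I$. The eigenvalues of $\Psi$ are $1/2$ and $38$, so GPDMM converges on all admissible quadratics.

Now give every node the strongly convex cost with

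$$f_i'(x)=\min\{24x+7,\ 3x+28\},$$

whose minimizer is $-7/24$. Let $(\xi_0,\xi_1,\xi_2)=(2,1,-3)$, and put

$$x_i^k=\xi_{(i+k)\bmod3},\qquad p^{k+1}=10(x^k-x^{k-1}),\qquad q^{k+1}=-5(x^k-x^{k-1}),$$

with all three sequences extended periodically. Equations (4b) and (4c) hold because $x^{k-1}+x^k+x^{k+1}=0$. Equation (4a) reduces to

$$34-9=25,\qquad31-36=-5,\qquad-65+45=-20.$$

The iterates therefore cycle with period three, and their averages tend to $0$, which is not the minimizer. By the previous paragraph, a large enough common penalty removes this failure.

## 6. CONCLUSION

We have studied how far the edge penalties of GPDMM can compensate for an underestimated curvature. For consensus with convex quadratic costs, the limit is the fraction $1/\chi_v(G)$ of the Lipschitz constants on every connected graph. For general smooth convex costs, the limit is the same if $G$ has a perfect 2-matching or $\chi_v(G)\le2+2\sqrt2$.

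For the other graphs, every choice of weights has the frequency $\pi/2$, and we have proved only the bounds (19). The exact threshold in that case remains open. The results concern whether the method converges: we have not estimated $\rho_0$, and we do not claim that a small $c$ with large penalties is faster.
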